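# Masking in polynomial vertex discriminant analysis: a square-root law for equally spaced classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two remedies have been proposed for the masking of classes in vertex discriminant analysis (VDA): dead zones in the loss and polynomial predictors. We determine what they achieve for $k$ equally likely classes on a line. Suppose the classes are equally spaced and share a centered noise distribution with exponential tails. We find the limiting error rate of the population fit of degree $d$ as $k\to\infty$ and $d^2/k\to\tau<\infty$. The limit is the same for least squares and for every fixed positive radius up to the recommended one. A fixed ridge penalty on orthonormal polynomial coefficients does not change it. The limit equals 1 when $\tau=0$, and without noise it vanishes exactly when $\tau\ge3$. The critical degree is thus $\sqrt{3k}$. For arbitrarily spaced classes without noise or penalty, the degree needed in the worst case is $k-2$ under the recommended radius, against $k-1$ under least squares.

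## 1. Introduction

Regression on class indicators is among the simplest methods of discriminant analysis. Its best known defect is masking: a class lying between other classes may never be predicted, however well separated it is. The usual illustration has three classes on a line and is repaired by a quadratic term. Hastie, Tibshirani and Friedman (2009, Section 4.2) offer the rule of thumb that $k$ such classes may require degree $k-1$.

Vertex discriminant analysis [Lange and Wu (2008); Wu and Lange (2010)] regresses on the vertices of a regular simplex under $\varepsilon$-insensitive Euclidean loss. This loss surrounds each vertex with a dead zone. In a three-class example, Wu and Lange (2010) show that dead zones remove masking without a quadratic term. They caution that their Fisher consistency argument allows nonlinear functions, and they suggest products of predictors if masking persists. They also ask whether shrinkage can be shown to have little effect on classification.

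Later work extended VDA to kernels [Wu and Wu (2012)] and to a squared loss with sparsity constraints [Landeros, Wu and Lange (2022)]. Masking under linear least squares was analyzed by Zhang and Fu (2006). Precise asymptotics for least squares classifiers are known in high-dimensional Gaussian models [Thrampoulidis, Oymak and Soltanolkotabi (2020); Wu and Sahai (2023)]. To our knowledge, the degree needed for equally spaced classes has not been determined, even for least squares.

This paper makes four contributions. For equally spaced classes, (a) degree $o(\sqrt k)$ misclassifies almost every case; (b) at degrees of order $\sqrt k$ the error has an explicit limit, which in the noise-free model first vanishes at $\sqrt{3k}$; and (c) this limit does not depend on the fixed radius or ridge constant. For noise-free classes with arbitrary spacing, (d) unpenalized VDA with the recommended radius saves exactly one degree over least squares in the worst case.

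Section 2 formulates the model. Sections 3 and 4 state the results for equal and unequal spacing, and Section 5 discusses their scope. The Supplement contains the proofs.

## 2. Polynomial vertex discriminant analysis

### 2.1. Loss and penalty

We take as vertices the coordinate vectors $e_1,\dots,e_k$ in the hyperplane $\{z\in\mathbb R^k:\sum_jz_j=1\}$. A function $f$ with values in this hyperplane assigns $x$ to a nearest vertex, that is, to a class $\hat\jmath(x)$ maximizing $f_j(x)$. Ties may be broken arbitrarily. The radius recommended by Wu and Lange is half an edge, which in these coordinates is $\varepsilon=1/\sqrt2$ for every $k$.

The loss is $\varphi(|e_y-f(x)|)$, where $|\cdot|$ is the Euclidean norm. Call $\varphi:[0,\infty)\to[0,\infty)$ *admissible* if

- it is convex and nondecreasing, and its right derivative satisfies $\varphi'(r)\le Cr$ for some $C$ and all $r\ge0$;
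- it is twice continuously differentiable near 1, with $\varphi'(1)>0$.

For $0<\varepsilon<1$, the VDA loss $(r-\varepsilon)_+$, its square, and the smoothed version of Wu and Lange are admissible. So is $r^2$.

Let $P_n$ be the Legendre polynomials and $p_n=\sqrt{n+1/2}\,P_n$ their orthonormal versions on $[-1,1]$. A *fit of degree $d$* is any minimizer $f=\sum_{n=0}^dA_np_n$, with values in the hyperplane, of

$$
\mathrm E\,\varphi(|e_Y-f(X)|)+\lambda\sum_{n=1}^d|A_n|^2 . \tag{2.1}
$$

The intercept is not penalized, and $\lambda=0$ is allowed. A minimizer exists by coercivity whenever $X$ takes more than $d$ values. We assume $d\ge1$ and write $m=d+1$.

### 2.2. A toy example with $k$ classes

Divide $[-1,1]$ into $k$ cells of length $h=2/k$, with midpoints $t_j=-1+(j-\frac12)h$. Let $Y$ be uniform on $\{1,\dots,k\}$, and put

$$
X=t_Y+h\xi . \tag{2.2}
$$

The noise $\xi$ is independent of $Y$. Its law does not depend on $k$, has mean zero, and satisfies $\mathrm Ee^{c|\xi|}<\infty$ for some $c>0$.

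Up to scaling, the example of Wu and Lange has $k=3$ and $\xi\sim N(0,1/16)$. When $\xi=0$, criterion (2.1) is also the empirical criterion of a balanced training set. For zero or Gaussian noise, the Bayes rule picks the nearest $t_j$. It is represented by the linear scores $t_jx-t_j^2/2+\text{constant}$, so every degree $d\ge1$ is capable of expressing it.

## 3. Error rates for equally spaced classes

### 3.1. The square-root law

Let $U$ be uniform on $[-1,1]$ and $\Theta$ uniform on $[0,2\pi]$, with $U,\Theta,\xi$ independent.

**Proposition 1.** *Fix an admissible $\varphi$ and $\lambda\ge0$. In model (2.2), let $k\to\infty$ with $d^2/k\to\tau\in[0,\infty)$. Every sequence of fits satisfies*

$$
\Pr\{\hat\jmath(X)\ne Y\}\longrightarrow
\begin{cases}
1,&\tau=0,\\[2pt]
\Pr\Big\{\big|\xi+\dfrac{3}{4\tau}(U-\sin\Theta)\big|>\dfrac12\Big\},&\tau>0.
\end{cases}
$$

**Corollary 1.** *Keep the assumptions on $\varphi$, $\lambda$ and the model.*

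*(a) If $\xi=0$, the limit is zero for $\tau\ge3$. For $0\le\tau\le3$ it equals*

$$
e(\tau)=\frac{\sqrt{1-b^2}-b\arccos b}{\pi},\qquad b=\frac{2\tau}{3}-1 .
$$

*For fixed $\alpha\in(0,1)$, the least degree with error at most $\alpha$ is asymptotic to $\sqrt{\tau_\alpha k}$, where $e(\tau_\alpha)=\alpha$. As $\alpha\downarrow0$, $\tau_\alpha\uparrow3$.*

*(b) If $\xi$ is Gaussian with positive variance, the excess over the Bayes error can tend to zero only if $d/\sqrt k\to\infty$. For large $k$, any fixed positive tolerance is met by some degree $O(\sqrt k)$.*

| $\tau$ | 0 | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|---|
| Noise-free limiting error (%) | 100 | 72.5 | 50.3 | 31.8 | 16.9 | 5.9 | 0 |

A small case can be checked by hand. With $k=6$, no noise and unpenalized quadratic least squares, $f_1(t_2)=45/140$ exceeds $f_2(t_2)=43/140$. Exactly classes 2 and 5 are misclassified. The error is $1/3$, while $e(m^2/k)=e(3/2)=1/\pi$.

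### 3.2. Where the misclassified cases go

The error arises because the fit moves each case slightly before choosing the nearest class center. For $|x|<1$ define

$$
S(x)=x+\frac{3}{2m^2}\big[x-\sin(2m\arccos x)\big].
$$

**Proposition 2.** *Fix an admissible $\varphi$ and $\lambda\ge0$. In model (2.2), let $m\to\infty$ with $m^2/k$ bounded. Uniformly for $x$ in compact subsets of $(-1,1)$, every fit satisfies*

$$
|t_{\hat\jmath(x)}-S(x)|\le\min_j|t_j-S(x)|+o(m^{-2}).
$$

The displacement consists of an outward drift and a rapid oscillation. Its largest size is about $3/m^2$. Setting this equal to the half spacing $1/k$ gives $m^2=3k$.

## 4. Unequally spaced classes

Dead zones do lower the degree needed in the worst case, and the gain can be found exactly.

**Proposition 3.** *Let $k\ge3$ equally likely classes sit at distinct real points $x_1,\dots,x_k$, without noise. Take $\lambda=0$ and $\varphi(r)=(r-1/\sqrt2)_+$.*

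*(a) For any such points, every fit of degree $k-2$ has zero loss, and $e_j$ is a nearest vertex to $f(x_j)$ for all $j$. Some such fit has no ties.*

*(b) For each $1\le d\le k-3$ there are points for which every fit of degree $d$ classifies at most $d+2$ classes correctly, however ties are broken.*

*(c) Under least squares instead, degree $k-1$ always suffices. For each $1\le d\le k-2$ there are points for which at most $d+1$ classes are classified correctly.*

Part (c) is the textbook rule, included for comparison. At $k=3$ the one degree saved is the difference between a quadratic and a linear fit, in agreement with the example of Wu and Lange.

## 5. Discussion

The advantage of dead zones in the three-class example does not grow with the number of classes. It amounts to one degree in the worst case, and it disappears from the limiting error under equal spacing. The textbook degree $k-1$ is pessimistic for equal spacing, but no degree $o(\sqrt k)$ is of any use there.

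Proposition 1 also confirms the intuition of Wu and Lange about shrinkage within this model. A fixed ridge penalty shrinks the nonconstant part of the fit by an asymptotic factor $1+4\lambda/\varphi'(1)$ and leaves the limiting error unchanged.

These results concern population fits, equal class probabilities, polynomial predictors and nearest-vertex assignment. They do not cover lasso or Euclidean penalties, or tuning constants that vary with $k$. Nor do they cover methods that transform the regression output to recover linear discriminant analysis [Hastie, Tibshirani and Buja (1994); Bing, Li and Wegkamp (2024)]. Finally, a vanishing error rate permits $o(k)$ exceptional classes. We leave open whether all classes are recovered when $\xi=0$ and $\tau>3$.

## Supplement: Proofs

We write the fit as a weighted least squares fit whose weights depend on the fit itself. We then show that these weights are too regular to move the peak of the reproducing kernel on the scale $m^{-2}$.

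In Sections S.1–S.6, $k$ is large and $hm^2$ is bounded. Positive constants $c,C$ may depend on this bound, on $\varphi$, $\lambda$ and the law of $\xi$, and on any fixed compact set or order of differentiation. The symbol $\Lambda(s)$ denotes a function $Ce^{C\sqrt{|s|}}$ that may change from line to line. It absorbs powers of $1+|s|$, and $\mathrm E\Lambda(\xi)<\infty$.

Let $\Pi$ be the real polynomials of degree less than $m$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $L^2[-1,1]$ and $L^\infty[-1,1]$, and unmarked integrals are over $[-1,1]$. Since $|P_n|\le1$, we have $\|q\|_\infty\le m\|q\|$ on $\Pi$.

### S.1. Polynomial inequalities

**Lemma 1.** *For $q\in\Pi$, $n\ge0$ and $s\in\mathbb R$,*

$$
\|q^{(n)}\|\le\frac{m^{2n}}{n!}\|q\|,\qquad \|q(\cdot+hs)\|\le\Lambda(s)\|q\|, \tag{S1}
$$

$$
h\sum_jq(t_j+hs)^2\le\Lambda(s)\|q\|^2. \tag{S2}
$$

*The bounds (S1) also hold in the supremum norm, for vector polynomials of degree at most $m$.*

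*Proof.* In the supremum norm, the derivative bound follows from V. A. Markov's inequality $\|q^{(n)}\|_\infty\le m^{2n}\|q\|_\infty/(2n-1)!!$, applied to scalar projections.

For $L^2$ and $n\ge1$, integrate $\int(P_j^{(n)})^2$ by parts $n$ times. The remaining integral vanishes by orthogonality. Since $|P_j^{(r)}(\pm1)|\le(j+\frac12)^{2r}/(2^rr!)$,

$$
\|P_j^{(n)}\|^2\le\frac{2(j+\frac12)^{4n-2}}{2^{2n-1}}\sum_{i=0}^{n-1}\frac1{(n+i)!\,(n-1-i)!}
=\frac{(j+\frac12)^{4n-2}}{(2n-1)!}.
$$

Hence $\sum_{j<m}\|p_j^{(n)}\|^2\le m^{4n}/(n!)^2$, and Cauchy–Schwarz gives the derivative bound.

By Taylor's formula, a shift multiplies either norm by at most $\sum_n(hm^2|s|)^n/(n!)^2\le\Lambda(s)$. Finally, $hq(t_j)^2$ is at most the integral of $2q^2+2h^2q'^2$ over cell $j$. Summing and using (S1) proves (S2). ∎

The next lemma is an $L^2$ variant, allowing missing points, of the bound of Coppersmith and Rivlin (1992) for polynomials on an equally spaced grid.

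**Lemma 2.** *There is a constant $\ell_0$ with the following property. Let $\ell_0\le\ell\le k$, and partition $\{1,\dots,k\}$ into consecutive blocks with sizes between $\ell$ and $2\ell$. If $J$ contains at least half of each block, then*

$$
\|q\|^2\le e^{C\sqrt\ell}\;h\sum_{j\in J}q(t_j)^2\qquad(q\in\Pi).
$$

*Proof.* Put $n=\lceil C_0\sqrt\ell\,\rceil$, with $C_0$ chosen below, and take $\ell_0$ large enough that $2n\le\ell$. The cells of a block form an interval $I$. It contains $n$ nodes $t_j$, $j\in J$, separated by at least $|I|/(4n)$. On $I$, the absolute values of their Lagrange polynomials sum to at most

$$
\sum_{i=1}^n\frac{(4n)^{n-1}}{(i-1)!\,(n-i)!}\le(8e)^n .
$$

The Taylor polynomial of degree $n-1$ at an endpoint approximates $q$ on $I$ within $R_I=|I|^{n-1/2}\|q^{(n)}\|_{L^2(I)}/(n-1)!$. Therefore $\sup_I|q|\le(8e)^n(\max_{\text{nodes}}|q|+2R_I)$. Square, sum over blocks and apply (S1):

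$$
\|q\|^2\le4\ell(8e)^{2n}h\sum_{j\in J}q(t_j)^2+8\left[\frac{n(16e\,\ell hm^2)^n}{(n!)^2}\right]^2\|q\|^2 .
$$

Since $n!\ge(n/e)^n$, the bracket is at most $n4^{-n}\le1/4$ when $C_0$ is large. The last term can then be absorbed on the left. ∎

### S.2. VDA as weighted least squares

Divide (2.1) by $\varphi'(1)$, so that we may assume $\varphi'(1)=1$, and put $\kappa=4\lambda$. Fix a fit $f$ and let $r_j(s)=|e_j-f(t_j+hs)|$.

For finite, integrable convex functions on a Euclidean space, every subgradient of the expectation is the expectation of a measurable selection of subgradients [Bertsekas (1973)]. Thus there are weights $0\le w_j(s)\le C$, with $w_j(s)r_j(s)\in\partial\varphi(r_j(s))$, such that

$$
\langle f_j,q\rangle_w=h\,\mathrm E[w_j(\xi)q(t_j+h\xi)]\qquad(q\in\Pi).
$$

Here, with bars denoting averages over $[-1,1]$,

$$
\langle u,q\rangle_w=h\sum_j\mathrm E[w_j(\xi)(uq)(t_j+h\xi)]+\kappa\int(u-\bar u)(q-\bar q).
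$$

When this form is positive definite on $\Pi$, let $K(x,y)=K_x(y)$ be its reproducing kernel. Then $K(x,x)=\max_{q\ne0} q(x)^2/\langle q,q\rangle_w$, and

$$
f_j(x)=h\,\mathrm E[w_j(\xi)K(x,t_j+h\xi)],\qquad |f(x)|^2\le ChK(x,x). \tag{S3}
$$

The inequality follows from the identity by Cauchy–Schwarz and summation over $j$.

The weights vanish inside dead zones, so positive definiteness needs proof. The idea is that a short arc of $f$ lies near a subspace of small dimension, and such a subspace can be close to only a few vertices.

**Lemma 3.** *We have $c\|q\|^2\le\langle q,q\rangle_w\le C\|q\|^2$ on $\Pi$.*

*Proof.* The upper bound follows from (S2). Put $M=2+\|f\|_\infty$, and fix $s_0$ with $\Pr(|\xi|\le s_0)\ge1/2$.

We first bound $M$ crudely. Comparison with the constant function $(1/k,\dots,1/k)$ gives $\mathrm E\varphi(r_Y(\xi))\le\varphi(1)$. By convexity, $\mathrm Er_Y(\xi)\le1$. Hence $\sum_j|f(t_j+hs)|\le4k$ for some $|s|\le s_0$. Lemma 2 with $\ell=\ell_0$ and $J=\{1,\dots,k\}$, followed by (S1), gives $\|f\|\le C\sqrt k$. Thus $M\le Ck$.

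Choose $\rho<1$ with $\varphi'(\rho)>0$, and set

$$
\rho_1=\frac{1+\rho}2,\qquad \ell=\lceil C_1\log M\rceil,\qquad n=\Big\lfloor\frac{(1-\rho_1^2)\ell}2\Big\rfloor,
$$

where $C_1$ is a large constant. Then $\ell_0\le\ell\le k$, so we can form blocks as in Lemma 2. Fix $|s|\le s_0$. By (S1), on the interval of any block, $f(\cdot+hs)$ differs from its Taylor polynomial of degree $n-1$ by at most

$$
CM\frac{(2\ell hm^2)^n}{(n!)^2}\le CMe^{-n}\le\frac{1-\rho}2 .
$$

That Taylor polynomial takes values in a linear subspace $V$ of dimension at most $n$. If $j$ lies in the block and $r_j(s)<\rho$, the projection of $e_j$ on $V$ has squared length at least $1-\rho_1^2$. These squared lengths sum over all $j$ to $\dim V$. So at most $\ell/2$ indices in the block have $r_j(s)<\rho$.

Every other index has $\rho\le r_j(s)\le CM$, and therefore $w_j(s)\ge c/M$. Apply Lemma 2 to $q(\cdot+hs)$, use (S1), and integrate over $|s|\le s_0$. This gives

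$$
\langle q,q\rangle_w\ge cM^{-1}e^{-C\sqrt{\log M}}\|q\|^2 .
$$

In particular $K$ exists, and (S3) yields $(M-2)^2\le Chm^2Me^{C\sqrt{\log M}}$. Hence $M\le C$, and the lower bound follows. ∎

### S.3. The Legendre kernel

In Sections S.3–S.5 we assume $m\to\infty$. The letter $\Omega$ denotes an arbitrary fixed compact interval in $(-1,1)$, so any estimate may be reused on a slightly larger interval. Put

$$
L(x,y)=\sum_{n<m}p_n(x)p_n(y),\qquad H(x,y)=H_x(y)=\frac{L(x,y)+\kappa/2}{1+\kappa}.
$$

Then $H$ is the reproducing kernel of $\langle u,q\rangle_0=\int uq+\kappa\int(u-\bar u)(q-\bar q)$. Define

$$
a(t)=\sqrt{1-t^2}+\frac1m,\qquad G_x(t)=\frac{a(t)^{-1/2}}{|t-x|+1/m}.
$$

The classical bound for Jacobi polynomials [Szegő (1975), Theorem 7.32.2] gives $|p_n^{(r)}(t)|\le Cm^ra(t)^{-r-1/2}$ for $n\le m$, $|t|\le1$ and fixed $r$. It extends to

$$
|p_n^{(r)}(t+hs)|\le\Lambda(s)m^ra(t)^{-r-1/2}\qquad(s\in\mathbb R). \tag{S4}
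$$

Indeed, if $t'$ is the point of $[-1,1]$ nearest to $t+hs$, then $a(t)^2\le C(1+|s|)a(t')^2$. This settles the case $t'=t+hs$. Otherwise $a(t')=1/m$, and we use the supremum norm version of (S1).

For $x\in\Omega$ and fixed $b,r$, it follows that

$$
|\partial_1^b\partial_2^rH(x,t+hs)|\le\Lambda(s)m^{b+r}a(t)^{-r}G_x(t). \tag{S5}
$$

When $|t+hs-x|\le1/m$, sum (S4) over $n$. Otherwise differentiate the Christoffel–Darboux formula

$$
L(x,y)=\frac m2\,\frac{P_m(x)P_{m-1}(y)-P_{m-1}(x)P_m(y)}{x-y}.
$$

In both cases, finish with $|t-x|+1/m\le(1+hm|s|)(|t+hs-x|+1/m)$.

Direct calculation gives

$$
\|G_x/a\|^2\le Cm,\qquad \|G_x/a\|_\infty\le Cm^{3/2},\qquad \int a^{-2}\le C\log m. \tag{S6}
$$

Both $a$ and $G_x$ vary by bounded factors within a cell. The integrals in (S6) may therefore be replaced by sums $h\sum_j$ at the points $t_j$.

We also need three local formulas, uniform for $x=\cos\theta\in\Omega$ and bounded $z$:

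$$
L\Big(x,x+\frac{z\sin\theta}m\Big)=\frac m{\pi\sin\theta}\Big[\frac{\sin z}z+o(1)\Big], \tag{S7}
$$

$$
\partial_2^2L(x,x)=-\frac{m^3[1+o(1)]}{3\pi\sin^3\theta},\qquad
\partial_2L(x,x)=\frac{m(\cos\theta-\sin2m\theta)}{2\pi\sin^3\theta}+O(1). \tag{S8}
$$

They follow from Darboux's formula [Szegő (1975), Theorem 8.21.8]. With $\gamma_n=(n+\frac12)\theta-\frac\pi4$, that formula gives

$$
p_n(x)=\sqrt{\frac2{\pi\sin\theta}}\cos\gamma_n+O(n^{-1}),\qquad
P_n'(x)=\sqrt{\frac{2n}{\pi\sin^3\theta}}\,[\sin\gamma_n+O(n^{-1})].
$$

Summing products of the first expression proves (S7). By (S5), the left side of (S7), divided by $m$, has a bounded third derivative in $z$. Its second derivative therefore converges too, which gives the first part of (S8).

For the second part, the identity $P_{n+1}'-P_{n-1}'=(2n+1)P_n$ makes the sum telescope:

$$
2\partial_2L(x,x)=\sum_{n<m}(2n+1)P_nP_n'=P_m'P_{m-1}'.
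$$

Now use $2\sin\gamma_m\sin\gamma_{m-1}=\cos\theta-\sin2m\theta$.

Since $\|H_x\|^2=(1+\kappa)^{-2}L(x,x)+\text{constant}$, we also have on $\Omega$

$$
\|H_x\|^2=O(m),\qquad \frac d{dx}\|H_x\|^2=O(m). \tag{S9}
$$

### S.4. Comparison of the two kernels

The function $\psi(z)=\varphi'(\sqrt z)/\sqrt z$ is Lipschitz near 1, and $\psi(1)=1$. Because the weights are bounded, for $R$ in a small fixed neighborhood of 1 we have

$$
|w_j(s)-\psi(R)|\le C|r_j(s)^2-R|. \tag{S10}
$$

Lemma 3 and (S4) give $hK(y,y)\le\Lambda(s)/[ma(t_j)]$ at $y=t_j+hs$. Also $r_j(s)^2=1-2f_j(y)+|f(y)|^2$. From (S3), the inequality $K(y,y')^2\le K(y,y)K(y',y')$, and (S10), we obtain

$$
|w_j(s)-1|\le\frac{\Lambda(s)}{m\,a(t_j)}. \tag{S11}
$$

Define

$$
B(u,q)=\langle u,q\rangle_w-\langle u,q\rangle_0,\qquad D(F)=h\sum_j\mathrm EF(t_j+h\xi)-\int F .
$$

Suppose $r\in\{1,2\}$ and $\int|F^{(r)}(t+hs)|\,dt\le\Lambda(s)N_0$ for all $s$. Then $|D(F)|\le Ch^rN_0$. To see this, apply the error bound for the midpoint rule to $F(\cdot+hs)$. Then apply Taylor's formula to $s\mapsto\int F(t+hs)\,dt$, using $\mathrm E\xi=0$ when $r=2$.

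Fix $x\in\Omega$, and let each of $u,v$ be either $H_x$ or $m^{-1}\partial_1H(x,\cdot)$. We claim that

$$
|D(uv)|\le C/m,\qquad |B(u,q)|\le Cm^{-1/2}\|q\|\quad(q\in\Pi). \tag{S12}
$$

For the first bound take $r=2$. By (S5) and (S6), we may use $N_0=m^3$.

For the second, Legendre's differential equation gives $\int(1-t^2)q'^2\le m^2\|q\|^2$. Together with (S1), this shows $\|aq'\|\le2m\|q\|$. By Cauchy–Schwarz, (S1), (S5) and (S6),

$$
\int|(uq)'(t+hs)|\,dt\le\Lambda(s)\,m\,\|G_x/a\|\,\|q\|\le\Lambda(s)m^{3/2}\|q\|.
$$

Thus $|D(uq)|\le Cm^{-1/2}\|q\|$. The remaining part of $B(u,q)$ is $h\sum_j\mathrm E[(w_j(\xi)-1)(uq)(t_j+h\xi)]$. It satisfies the same bound by Cauchy–Schwarz, (S2), (S5), (S6) and (S11).

Comparing reproducing kernels through their $L^2$ distance is a standard device; see Lubinsky (2009).

**Lemma 4.** *For $x,y\in\Omega$ and fixed $r$,*

$$
\|K_x-H_x\|\le Cm^{-1/2},\qquad |\partial_2^r(K-H)(x,y)|\le Cm^r. \tag{S13}
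$$

*Moreover, the numbers $\eta_j=f_j(x)/h-H(x,t_j)$ satisfy*

$$
h\sum_j\eta_j^2\le C/m,\qquad \max_j|\eta_j|\le C\sqrt m. \tag{S14}
$$

*Proof.* The reproducing properties give $\langle K_x-H_x,q\rangle_w=-B(H_x,q)$. Take $q=K_x-H_x$ and apply Lemma 3 and (S12). This proves the norm bound. The pointwise bound follows because $\sum_{n<m}p_n^{(r)}(y)^2\le Cm^{2r+1}$.

By (S3), (S5) and (S11),

$$
\eta_j=\mathrm E[w_j(\xi)(K_x-H_x)(t_j+h\xi)]+O\Big(\frac{G_x(t_j)}{m\,a(t_j)}\Big).
$$

Now (S14) follows from Lemma 1, (S6) and $\|K_x-H_x\|_\infty\le C\sqrt m$. ∎

For $r=1$, the error in (S13) is as large as the slope in (S8). To improve it, we show that the weights vary slowly. Put $W_j=\mathrm Ew_j(\xi)$.

**Lemma 5.** *For $t_i,t_j\in\Omega$ and all $s$,*

$$
|w_j(s)-W_i|\le\Lambda(s)\frac{|t_i-t_j|+h}{m}.
$$

*Proof.* Let $N(x)=|f(x)|^2$. The first bound in (S12), whose proof applies also with $\xi=0$, gives $h\sum_jH(x,t_j)^2=\|H_x\|^2+O(1/m)$. By (S9) and (S14),

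$$
N(x)=h\|H_x\|^2+O(h).
$$

The remainder is a polynomial of degree less than $2m$. Bernstein's inequality on a slightly larger interval bounds its derivative by $Chm$. Hence (S9) gives $N'(x)=O(hm)=O(1/m)$ on $\Omega$.

Next, (S5), (S8) and (S13) give $|\partial_2K(x,y)|\le C(m+m^3|x-y|)$ for $x,y\in\Omega$. By symmetry the same holds for $\partial_1K$. In particular, $K(x,x)$ and its derivative are $O(m)$. We conclude that

$$
|K(t_j+hs,t_j+hs')-K(t_j,t_j)|\le\Lambda(s)\Lambda(s')hm,\qquad
|N(t_j+hs)-N(t_j)|\le\Lambda(s)h/m .
$$

For $|s|,|s'|\le h^{-1/2}$, these follow from the derivative bounds. For larger shifts, $\Lambda$ absorbs any fixed power of $1/h$, so the bounds preceding (S11) suffice.

Put $R_j=1-2hW_jK(t_j,t_j)+N(t_j)=1+O(1/m)$. By (S3), $r_j(s)^2=R_j+O(\Lambda(s)h/m)$. Then (S10) gives

$$
w_j(s)=\psi(R_j)+O(\Lambda(s)h/m),\qquad W_j=\psi(R_j)+O(h/m).
$$

Subtracting the equations for $W_i$ and $W_j$ yields

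$$
|W_i-W_j|\le Chm\,|W_i-W_j|+C(|t_i-t_j|+h)/m .
$$

Since $hm\to0$, the first term on the right can be absorbed. The lemma follows. ∎

**Lemma 6.** *Uniformly on $\Omega$, $\partial_2K(x,x)=\partial_2H(x,x)+O(\log m)$.*

*Proof.* The reproducing properties give $(H-K)(x,y)=B(K_x,H_y)$. Put $u=H_x$ and $v=m^{-1}\partial_1H(x,\cdot)$. Differentiate in $y$ at $y=x$ and apply (S12) and (S13):

$$
m^{-1}\partial_2(H-K)(x,x)=B(u,v)+O(1/m).
$$

Let $W=W_i$, where $t_i$ is nearest to $x$. Then

$$
B(u,v)=h\sum_j\mathrm E[(w_j(\xi)-W)(uv)(t_j+h\xi)]+WD(uv)+(W-1)\int uv .
$$

By (S9), $\int uv=(2m)^{-1}\frac d{dx}\|H_x\|^2=O(1)$. The last two terms are therefore $O(1/m)$ by (S11) and (S12).

Split the sum using a compact interval $\Omega'\subset(-1,1)$ with $\Omega$ in its interior. Apply Lemma 5 inside $\Omega'$ and (S11) outside. By (S5), the sum is at most

$$
\frac Cm\int\frac{|t-x|+h}{(|t-x|+1/m)^2}\,dt+\frac Cm\int a^{-2}\le\frac{C\log m}m
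$$

in absolute value. ∎

### S.5. Proof of Proposition 2

Fix $x=\cos\theta\in\Omega$ and write $\hat\jmath=\hat\jmath(x)$. Compare its score with that of the center nearest to $x$. By (S14) and (S5),

$$
H(x,t_{\hat\jmath})\ge H(x,x)-C\sqrt m .
$$

Since $H(x,x)\ge cm$, (S5) forces $|t_{\hat\jmath}-x|\le C/m$. As $\sin z/z<1$ for $z\ne0$, (S7) improves this to $|t_{\hat\jmath}-x|=o(1/m)$, uniformly on $\Omega$.

Write $K_r=\partial_2^rK(x,x)$, and take $W=1+O(1/m)$ as in Lemma 6. Consider indices with $\Delta=t_j-x=O(1/m)$. For $t$ near $x$, (S4) and $\|K_x\|\le C\sqrt m$ give $|\partial_2^rK(x,t+hs)|\le\Lambda(s)m^{r+1}$. Hence (S3), Lemma 5 and Taylor's formula yield

$$
\frac{f_j(x)}{hW}=K_0+K_1\Delta+\frac{K_2}2(\Delta^2+h^2\mathrm E\xi^2)+O(|\Delta|+h+m^4|\Delta|^3).
$$

By (S8), (S13) and Lemma 6, $K_2$ is negative and of exact order $m^3$, and

$$
\zeta:=-m^2K_1/K_2=\tfrac32(\cos\theta-\sin2m\theta)+o(1).
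$$

Set $z_j=m^2(t_j-x)$. Completing the square shows that $\hat\jmath$ minimizes

$$
(z_j-\zeta)^2+O\big((1+|z_j|^3)/m\big)
$$

among these indices. We know that $z_{\hat\jmath}=o(m)$, that $\zeta$ is bounded, and that the spacing $hm^2$ is bounded. Comparison with the $z_j$ nearest to $\zeta$ first gives $z_{\hat\jmath}=O(1)$, and then

$$
(z_{\hat\jmath}-\zeta)^2\le\min_j(z_j-\zeta)^2+O(1/m).
$$

Since $x+\zeta/m^2=S(x)+o(m^{-2})$, the proposition follows. ∎

### S.6. Proofs of Proposition 1 and Corollary 1

First suppose $m\to\infty$. Let $\tilde U$ be a uniform point in cell $Y$, chosen independently of $\xi$. Then $\tilde U$ is uniform on $[-1,1]$, and $m(X-\tilde U)\to0$ in probability. By the Riemann–Lebesgue lemma, $(\tilde U,\,2m\arccos\tilde U\bmod2\pi)$ converges in law to $(U,\Theta)$. The limiting probability that $X\notin\Omega$ can be made arbitrarily small. Consequently, jointly with $\xi$,

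$$
m^2[S(X)-X]\Rightarrow\tfrac32(U-\sin\Theta).
$$

If $\tau>0$, then $hm^2\to2\tau$, and

$$
\frac{S(X)-t_Y}h\Rightarrow\xi+\frac3{4\tau}(U-\sin\Theta).
$$

This limit has no atoms. By Proposition 2, $\hat\jmath(X)-Y$ converges in law to its nearest integer, which gives the stated error.

If $\tau=0$, then $hm^2\to0$, and Proposition 2 gives $m^2(t_{\hat\jmath(X)}-t_Y)\Rightarrow\frac32(U-\sin\Theta)$. The limit has no atom at zero, so the error tends to 1.

By passing to subsequences, it remains to treat fixed $m\ge2$. Lemma 3, (S3) and (S10) then give $|w_j(s)-1|\le\Lambda(s)h$. Thus $B\to0$ and $K\to H$, so $f_j(x)/h=H(x,t_j)+o(1)$ uniformly in $j$ and $|x|\le1$. The polynomial $\partial_2H(x,x)$ is a nonzero multiple of $P_m'P_{m-1}'$. On any compact subset of $(-1,1)$ avoiding its finitely many zeros, $\max_{|t|\le1}H(x,t)-H(x,x)$ has a positive lower bound. Since $X-t_Y\to0$ in probability, the error again tends to 1. This proves Proposition 1.

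For Corollary 1(a), put $b=2\tau/3-1$. By symmetry,

$$
\Pr\{|U-\sin\Theta|>2\tau/3\}=\mathrm E(\sin\Theta-b)_+ .
$$

This is zero for $b\ge1$. Otherwise it equals $\pi^{-1}\int_0^{\arccos b}(\cos u-b)\,du=e(\tau)$. The function $e$ is continuous and strictly decreasing on $[0,3]$. Applying Proposition 1 along subsequences gives the assertion about the least degree.

In part (b), the Bayes error tends to $\Pr(|\xi|>1/2)$. Every nonzero shift of a centered Gaussian increases this probability. Hence the limit in Proposition 1 exceeds the limiting Bayes error for every finite $\tau$. It approaches that error as $\tau\to\infty$. Both assertions follow. ∎

### S.7. Proof of Proposition 3

**(a)** Let $g_j=\prod_{i\ne j}(x_j-x_i)^{-1}$. Values $F_1,\dots,F_k$ are interpolated by a polynomial of degree at most $k-2$ exactly when $\sum_jg_jF_j=0$. In particular $\sum_jg_j=0$. Put

$$
F_j=e_j-\operatorname{sign}(g_j)\,\frac g{\|g\|_1}.
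$$

These points lie in the hyperplane and satisfy the interpolation condition. Each $|g_j|$ is at most $\|g\|_1/2$, and at least three entries are nonzero. Hence $|g|<\|g\|_1/\sqrt2$. The interpolant lies strictly inside each dead zone, so it has zero loss and no ties. Every fit therefore has zero loss, which places $f(x_j)$ within half an edge of $e_j$.

**(b)** Let $n=k-d\ge3$. Fix $z_1<\dots<z_n$ with sum zero, and put $z=\sum_{j\le n}z_je_j$. Place class $j\le n$ at $\delta z_j$ and class $n+i$ at $i$, for $1\le i\le d$. Consider arbitrary fits as $\delta\downarrow0$.

Write $f=\sum_{i=0}^dc_iq_i$, where $c_i=f(i)$ and $q_0,\dots,q_d$ are the Lagrange polynomials at $0,\dots,d$. Every $q_i'(0)$ is nonzero. The $c_i$ are bounded because the minimal loss is bounded.

At $\delta=0$, the terms involving $c_0$ are $\sum_{j\le n}(|c_0-e_j|-\varepsilon)_+$. The centroid $\mu$ of $e_1,\dots,e_n$ is at distance $\rho_0=\sqrt{1-1/n}>\varepsilon$ from each of these vertices. The gradient vanishes at $\mu$. The Hessian there is positive definite, because the vectors $\mu-e_j$ are not all parallel. So $\mu$ is the unique minimizer, and $c_0\to\mu$.

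Let $r_j=|f(\delta z_j)-e_j|$. For $i\ge1$, optimality in $c_i$ says that

$$
\sum_{j\le n}q_i(\delta z_j)\frac{e_j-f(\delta z_j)}{r_j}=\frac{\delta q_i'(0)}{\rho_0}\,[z+o(1)]
$$

is a subgradient of $(|c_i-e_{n+i}|-\varepsilon)_+$. Its norm lies strictly between 0 and 1. Thus $c_i$ is on the boundary of its dead zone, and

$$
c_i\to e_{n+i}+\varepsilon\operatorname{sign}(q_i'(0))\,z/|z| .
$$

It follows that, for $j\le n$,

$$
f_j'(0)\to\frac{q_0'(0)}n+\beta z_j,\qquad \beta=\frac\varepsilon{|z|}\sum_{i=1}^d|q_i'(0)|>0. \tag{S15}
$$

Optimality in $c_0$ gives $\sum_{j\le n}\omega_j[f(\delta z_j)-e_j]=0$, where $\omega_j=q_0(\delta z_j)/r_j$. Since $\sum_j\omega_jz_j\to0$, coordinate $j\le n$ of this equation reads

$$
\omega_j=\Big(\sum_{l\le n}\omega_l\Big)[f_j(0)+o(\delta)]. \tag{S16}
$$

Put $\alpha_j=f_j(0)-n^{-1}\sum_{l\le n}f_l(0)$. Take logarithms in (S16), and expand $r_j^2=1-2f_j(\delta z_j)+|f(\delta z_j)|^2$ using (S15). The result is

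$$
n\alpha_j=\frac{\alpha_j+\delta\beta z_j^2}{\rho_0^2}+b_0+b_1z_j+o(\delta+|\alpha|),
$$

where $b_0,b_1$ do not depend on $j$ and $b_1=O(\delta)$. The coefficient $n-\rho_0^{-2}=n(n-2)/(n-1)$ is positive. Subtracting the average over $j$ therefore shows that $|\alpha|=O(\delta)$.

Solving for $\alpha_j$ and using (S15) again, we find for $i,j\le n$ that

$$
f_j(\delta z_i)=\frac{\delta\beta}{n-2}\,z_j^2+T_i(z_j)+o(\delta),
$$

with $T_i$ affine. Because $z\mapsto z^2$ is strictly convex, for small $\delta$ every class $1<j<n$ scores strictly below class 1 or class $n$ at each of these points. At most $d+2$ classes are classified correctly.

**(c)** Degree $k-1$ interpolates the vertices. For $d\le k-2$, use the points of (b) with $n=k-d\ge2$. Under least squares, $c_0\to\mu$ and $c_i\to e_{n+i}$. So (S15) holds with $\beta=0$, and (S16) holds with $\omega_j=q_0(\delta z_j)$. Thus, up to a term independent of $j$,

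$$
f_j(\delta z_i)=\delta q_0'(0)z_j/n+o(\delta)\qquad(i,j\le n).
$$

For small $\delta$, one class beats the other $n-1$ at all $n$ points. At most $d+1$ classes are classified correctly. ∎
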